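\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand\R{\mathbb{R}}\newcommand\E{\mathbb{E}}\renewcommand\P{\mathbb{P}}
\newcommand\cA{\mathcal{A}}\newcommand\cB{\mathcal{B}}\newcommand\cC{\mathcal{C}}
\newcommand\cD{\mathcal{D}}\newcommand\cE{\mathcal{E}}\newcommand\cH{\mathcal{H}}
\newcommand\cK{\mathcal{K}}\newcommand\cN{\mathcal{N}}\newcommand\cO{\mathcal{O}}
\newcommand\cP{\mathcal{P}}\newcommand\cR{\mathcal{R}}\newcommand\cS{\mathcal{S}}
\newcommand\cT{\mathcal{T}}\newcommand\cW{\mathcal{W}}\newcommand\cY{\mathcal{Y}}
\DeclareMathOperator{\co}{co}
\newcommand\qed{\hfill$\blacksquare$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

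\title{Approachability of a Union of Two Convex Sets\\ characterization and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite repeated game with vector payoffs, Blackwell's condition tells whether a closed convex set is approachable. We determine how many convex pieces such a test can handle.

For the union of two closed convex sets, we give a necessary and sufficient condition on the one-shot game. When the payoffs are rational and the two sets are given by rational linear inequalities, it can be checked in exponential time. The problem is in fact EXPTIME-complete, even for the target defined by $\min(z_1,z_2)\le 0$ and $z_3,\dots,z_d\le0$. With three pieces there is no effective condition: for a fixed union of three polyhedra in $\R^{19}$, approachability in a given rational game is undecidable.
\end{abstract}

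\subsection*{Introduction}

A player and Nature repeatedly choose actions in finite sets, and each pair of actions yields a vector. A target is \textsl{approachable} if the player can make the average of these vectors converge to it, whatever Nature does. Blackwell~\cite{Bla} showed that a closed convex set is approachable exactly when every mixed action of Nature has a reply whose expected payoff lies in the set. For general closed sets, Hou~\cite{Hou} and Spinat~\cite{Spi} proved that approachability amounts to containing a \textsl{$B$-set}, and As Soulaimani, Quincampoix \& Sorin~\cite{AQS} identified these sets with the discriminating domains of a differential game. This second criterion quantifies over all closed subsets of the target, so it does not provide a test.

\medskip

Both criteria are central to Perchet's account of approachability, regret and calibration~\cite{Per}. There, the ``complete characterization'' is the one for convex sets (Section 1.2), and approachability is recovered from calibration and from regret for convex targets only (Sections 4.4 and 4.5). One non-convex target is analyzed, in Section 1.4.4. It is Blackwell's union of two disjoint segments, and the argument is that one of the two components would have to be approachable by itself.

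That argument stops working when the two pieces touch, since the average payoff can then travel between them forever. This case is our subject. It arises as soon as a list of linear objectives contains a single ``or'', as in
\[
\cT_d=\big\{z\in\R^d\ ;\ \min(z_1,z_2)\le0\ \text{ and }\ z_3,\dots,z_d\le0\big\}.
\]

On the computational side, the closest earlier result is due to Mannor \& Tsitsiklis~\cite{MT}: deciding approachability is NP-hard, even for a singleton. For one polyhedron the problem can be solved in polynomial space (see Remark~\ref{RM:FO}). Velner~\cite{Vel} proved undecidability for mean-payoff games on graphs whose objective is a Boolean combination of conditions on upper and lower limits. His model has states, and his disjunctions are evaluated after passing to the limit, so his result does not apply to Blackwell's model. We know of no earlier characterization, algorithm or superpolynomial lower bound for two intersecting convex sets.

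\bigskip

\textbf{Results and organization.}

\noindent Section~\ref{SE:Two} extends Blackwell's characterization to the union of two closed convex sets (Theorem~\ref{TH:Two}). The new ingredient is topological. Consider the mixed actions of Nature against which the intersection of the two sets cannot be attained. It turns out that one only has to decide which side is used on each \textsl{connected component} of this set. For rational polyhedra this gives an exponential-time algorithm (Proposition~\ref{PR:Algo}).

\medskip

Section~\ref{SE:Hard} shows that exponential time is necessary: deciding whether $\cT_d$ is approachable in a given rational game is EXPTIME-complete (Theorem~\ref{TH:Hard}). In particular, no polynomial-time test exists, and this requires no unproved hypothesis.

\medskip

Section~\ref{SE:Three} shows that the extension stops at two pieces, because approachability of a union of three polyhedra is undecidable (Theorem~\ref{TH:Three}). A lemma on $B$-sets is proved in the Appendix.

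\section{Unions of two convex sets}\label{SE:Two}

\subsection{The model and $B$-sets}

The action sets $\cA$ and $\cB$ of the player and of Nature are finite, and past actions are observed. The payoff $g:\cA\times\cB\to\R^d$ is extended bilinearly to mixed actions. We write
\[
\cY=\Delta(\cB),\qquad G(y)=\big\{g(x,y)\ ;\ x\in\Delta(\cA)\big\},\qquad \cK=\co g(\cA\times\cB).
\]
Let $\rho$ be the diameter of $\cK$, let $\overline g_n$ be the average payoff after $n$ stages, and let $d_\cE$ be the Euclidean distance to a set $\cE$.

\begin{definition}
A closed set $\cE$ is approachable if the player has a strategy $\sigma$ with the following property. For each $\varepsilon>0$ there is an integer $N$ such that $\P_{\sigma,\tau}\big(\sup_{n\ge N}d_\cE(\overline g_n)\ge\varepsilon\big)\le\varepsilon$ for all strategies $\tau$ of Nature.

A non-empty closed set $\cW$ is a $B$-set if each $q\in\R^d$ has a nearest point $\pi(q)$ in $\cW$ and a mixed action $x(q)\in\Delta(\cA)$ such that
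\begin{equation}\label{EQ:B}
\big\langle g(x(q),y)-\pi(q),\ q-\pi(q)\big\rangle\le0\qquad\text{for all }y\in\cY.
\end{equation}
\end{definition}

We use the following classical results; see~\cite[Sections 1.1 and 1.2]{Per}.

\begin{theorem}[Blackwell, Hou, Spinat]\label{TH:Classic}
A closed set $\cE$ is approachable if and only if $\cE\cap\cK$ contains a $B$-set. Playing $x(\overline g_n)$ at stage $n+1$ then ensures $\E\,d_\cE(\overline g_n)\le\rho/\sqrt n$. A closed convex set is approachable if and only if it meets $G(y)$ for every $y\in\cY$.
\end{theorem}

The next two lemmas replace all further reasoning about strategies. Both are in the spirit of the viability approach of~\cite{AQS}. We say that a point $z$ of a closed set $\cW$ \textsl{can stay in $\cW$ against $y$} if there is $z'\in G(y)$ such that $(1-t)z+tz'\in\cW$ for all small $t\ge0$.

\begin{lemma}\label{LM:Stay}
If $z$ can stay in $\cW$ against $y$ by means of $z'$, and $z$ is a nearest point to $q$ in $\cW$, then $\langle z'-z,q-z\rangle\le0$. If $\cW$ is non-empty and each of its points can stay in it against each $y\in\cY$, then $\cW$ is a $B$-set.
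\end{lemma}
\textbf{Proof:} For small $t>0$ we have $\|q-z-t(z'-z)\|^2\ge\|q-z\|^2$. Expand, divide by $t$ and let $t$ go to $0$. Under the second hypothesis this gives $\max_y\min_x\langle g(x,y)-z,q-z\rangle\le0$, and \eqref{EQ:B} follows from the minmax theorem. \qed

\begin{lemma}\label{LM:Split}
Let $\cW\subset\cK$ be a $B$-set, $z\in\cW$ and $y\in\cY$. Assume that
\[
\cW\cap\co\big(\{z\}\cup G(y)\big)=F\cup F',
\]
where $F$ and $F'$ are disjoint compact sets and $z\in F$. Then $F$ meets $G(y)$. In particular, taking $F'=\emptyset$, the set $\cW$ meets every $G(y)$.
\end{lemma}
The proof is in the Appendix.

\subsection{Complete characterization}

Fix closed convex sets $\cC_1,\cC_2\subset\R^d$ and put $\cD=\cC_1\cap\cC_2$. Define
\begin{align*}
\cO&=\big\{y\in\cY\ ;\ G(y)\cap\cD=\emptyset\big\},\\
\cN(z)&=\big\{y\in\cY\ ;\ \co(\{z\}\cup G(y))\cap\cD=\emptyset\big\}\subset\cO\qquad(z\in\R^d).
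\end{align*}
Since $G(y)$ is convex, $y\notin\cN(z)$ means that some segment $[z,z']$ with $z'\in G(y)$ meets $\cD$.

Informally, an action in $\cO$ forces the player to choose a side. Suppose that he has chosen $\cC_i$ and that his average payoff is $z$. An action outside $\cN(z)$ lets him return to $\cD$, where he may change sides. An action in $\cN(z)$ keeps him on side $i$.

\begin{definition}
For $i\in\{1,2\}$, a set $\cS\subset\cO$ is $i$-stable if
\[
\forall\,y\in\cS,\quad\exists\,z\in G(y)\cap\cC_i,\qquad\cN(z)\subset\cS.
\]
\end{definition}

\begin{lemma}\label{LM:N}
Every $i$-stable set is open in $\cY$. For every $y\in\cO$, the set $Z(y)=\{z\ ;\ y\notin\cN(z)\}$ is closed and convex.
\end{lemma}
\textbf{Proof:} We have $y\notin\cN(z)$ if and only if $(1-t)z+tg(x,y)\in\cD$ for some $(t,x)$ in the compact set $[0,1]\times\Delta(\cA)$. This is a closed condition on $(y,z)$. Hence $\cN(z)$ is open and $Z(y)$ is closed. If $y\in\cO$ and $z\in G(y)$, then $\co(\{z\}\cup G(y))=G(y)$, so $y\in\cN(z)$. A stable set therefore contains a neighborhood of each of its points.

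For $y\in\cO$ the value $t=1$ is excluded above. So $z\in Z(y)$ if and only if
\[
z+\lambda z'=(1+\lambda)z''\qquad\text{for some }\lambda\ge0,\ z'\in G(y),\ z''\in\cD.
\]
A convex combination of two such identities has the same form, because $G(y)$ and $\cD$ are convex. \qed

\begin{theorem}\label{TH:Two}
In a finite game, and for closed convex sets $\cC_1$ and $\cC_2$, the following are equivalent.
\begin{itemize}
\item[i)] $\cC_1\cup\cC_2$ is approachable.
\item[ii)] $\cO=\cS_1\cup\cS_2$, where $\cS_1$ is $1$-stable and $\cS_2$ is $2$-stable.
\item[iii)] The same holds with $\cS_1$ and $\cS_2$ unions of connected components of $\cO$.
\end{itemize}
Under ii), the sets $\cW_i=\{z\in\cC_i\cap\cK\ ;\ \cN(z)\subset\cS_i\}$ are compact and convex, and $\cW_1\cup\cW_2$ is a $B$-set.
\end{theorem}
The sets $\cS_1$ and $\cS_2$ may overlap. By Theorem~\ref{TH:Classic}, the last assertion provides a strategy with rate $\rho/\sqrt n$.

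\medskip
\noindent\textbf{Proof:} Assume i), and let $\cW\subset(\cC_1\cup\cC_2)\cap\cK$ be a $B$-set. Put
\[
\cS_i=\big\{y\in\cO\ ;\ G(y)\cap\cW\cap\cC_i\neq\emptyset\big\}.
\]
These two sets cover $\cO$ by Lemma~\ref{LM:Split}, and they are closed in $\cO$ by compactness of $\Delta(\cA)$.

Take $y\in\cS_i$, $z\in G(y)\cap\cW\cap\cC_i$ and $y'\in\cN(z)$. The set $H=\co(\{z\}\cup G(y'))$ misses $\cD$. So $\cW\cap H$ is the disjoint union of the compact sets $\cW\cap H\cap\cC_1$ and $\cW\cap H\cap\cC_2$. By Lemma~\ref{LM:Split}, the one that contains $z$ meets $G(y')$, which says that $y'\in\cS_i$. Thus $\cS_i$ is $i$-stable, and it is open by Lemma~\ref{LM:N}. Being open and closed in $\cO$, it is a union of components. This proves iii), which contains ii).

\medskip

Assume ii). The set $\cW_i$ is the intersection of $\cC_i\cap\cK$ with the sets $Z(y)$ for $y\in\cO\setminus\cS_i$, so it is compact and convex. It contains $\cD\cap\cK$, because $\cN(z)=\emptyset$ for $z\in\cD$. Together with stability, this gives
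\begin{equation}\label{EQ:Meet}
G(y)\cap\cW_i\ne\emptyset\qquad\text{whenever }y\notin\cO\text{ or }y\in\cS_i.
\end{equation}
In particular $\cW=\cW_1\cup\cW_2$ is non-empty. Let $z\in\cW$ and $y\in\cY$. We show that $z$ can stay in $\cW$ against $y$.

If some $\cW_i$ contains $z$ and meets $G(y)$, this follows from the convexity of $\cW_i$. Otherwise, choose $i$ with $z\in\cW_i$ and let $j$ be the other index. By \eqref{EQ:Meet} we have $y\in\cO\setminus\cS_i$. Hence $y\in\cS_j$ and $\cW_j$ meets $G(y)$. So $z\notin\cW_j$, and in particular $z\notin\cD$. Since $\cN(z)\subset\cS_i$, we also have $y\notin\cN(z)$. Some segment $[z,z']$ with $z'\in G(y)$ therefore meets $\cD$, at a point $z''\neq z$. This point is in $\cD\cap\cK\subset\cW_i$, so $[z,z'']\subset\cW_i$.

By Lemma~\ref{LM:Stay}, $\cW$ is a $B$-set, and i) follows. \qed

The argument used in~\cite{Per} for disjoint pieces is the case $\cO=\cY$ of the following statement.

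\begin{corollary}
If $\cO$ is connected, then $\cC_1\cup\cC_2$ is approachable if and only if $\cC_1$ or $\cC_2$ is.
\end{corollary}
\textbf{Proof:} If the union is approachable, then $\cS_i=\cO$ for some $i$ in iii). So $\cC_i$ meets $G(y)$ for $y\in\cO$, and also for $y\notin\cO$ because it contains $\cD$. The converse is clear. \qed

\begin{example}\rm
Let $\cA=\{-1,1\}$ and $\cB=\{+,-,0\}$, with $g(a,\pm)=(1,\pm1)$ and $g(a,0)=(-1,a)$. Take $\cC_1=\{|z_2|\le z_1\}$ and $\cC_2=-\cC_1$, so that $\cD=\{0\}$. On $G(y)$ we have $z_1=1-2y_0$, and the least value of $|z_2|$ is $(|y_+-y_-|-y_0)^+\le|z_1|$. So the union is connected and meets every $G(y)$.

It is nevertheless not approachable. The pure action $0$ is in $\cO$ and has no reply in $\cC_1$, so it must belong to $\cS_2$. For each of its replies $z$, the set $\cN(z)$ contains one of the pure actions $+$ and $-$, and neither has a reply in $\cC_2$.
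\end{example}

\subsection{A decision procedure}

Assume that $g$ is a table of rational vectors and that $\cC_1$ and $\cC_2$ are given by finite lists of non-strict linear inequalities with rational coefficients. Let $L$ be the binary length of these data.

Call a formula over the reals \textsl{moderate} if it has $\mathrm{poly}(L)$ variables, and if its length, its degrees and the bit sizes of its integer coefficients are at most $2^{\mathrm{poly}(L)}$. We use two facts from Basu, Pollack \& Roy~\cite[Chapters 14 and 16]{BPR}. In time $2^{\mathrm{poly}(L)}$, one can:
\begin{itemize}
\item[a)] turn a moderate prenex formula with a bounded number of quantifier blocks into an equivalent moderate quantifier-free formula, and in particular decide such a sentence;
\item[b)] list moderate quantifier-free descriptions of the connected components of a set given by a moderate quantifier-free formula.
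\end{itemize}

\begin{proposition}\label{PR:Algo}
For such data, approachability of $\cC_1\cup\cC_2$ can be decided in time $2^{\mathrm{poly}(L)}$.
\end{proposition}
\textbf{Proof:} The definition of $\cO$ has one block of quantifiers, so a) and b) provide its components. There are at most $2^{\mathrm{poly}(L)}$ of them. Fix $i$ and start from $\cS=\cO$. As long as possible, delete from $\cS$ a component $U$ such that
\begin{multline*}
\exists\,y\in U,\quad\forall\,x\in\Delta(\cA)\text{ with }g(x,y)\in\cC_i,\quad\exists\,y'\in\cY\setminus\cS,\\
\forall\,(t,x')\in[0,1]\times\Delta(\cA),\qquad(1-t)g(x,y)+tg(x',y')\notin\cD.
\end{multline*}
This is a moderate sentence with four blocks. It says that the stability requirement for $\cS$ fails at some point of $U$.

The final set is therefore $i$-stable. By induction, no component of an $i$-stable union of components is ever deleted, so the final set is the largest such union. By Theorem~\ref{TH:Two}, it remains to check whether each component survives for $i=1$ or for $i=2$. \qed

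\section{An exponential lower bound}\label{SE:Hard}

The procedure above solves a game played on the components of $\cO$. We now show that this game can simulate an arbitrary exponential-time computation.

\begin{theorem}\label{TH:Hard}
Deciding whether a union of two rational polyhedra, given by inequalities, is approachable in a finite rational game is EXPTIME-complete. This remains true when the target is $\cT_d$ and only the game, with its dimension $d$, is given. Consequently, for some constant $\gamma>0$, no deterministic algorithm solves the problem in time $O(2^{L^\gamma})$.
\end{theorem}

\subsection{Rewriting games}

We start from a normal form for alternating machines, similar to the formula games of Stockmeyer \& Chandra~\cite{SC}.

A \textsl{rewriting game} has a finite set $\cB$ of symbols, partitioned into $m$ non-empty \textsl{cells}, a distinguished symbol $b_*$, and a finite set $\cR$ of \textsl{rules}. A \textsl{position} is a subset $c\subset\cB$ with exactly one symbol in each cell. It is \textsl{initial} if it contains $b_*$.

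A rule $r$ consists of a two-element set $\Gamma_r\subset\cB$ and a non-empty set $\Phi_r$ contained in one cell. It \textsl{applies} at $c$ if $\Gamma_r\subset c$. We require that at most two rules apply at each position. The \textsl{$r$-successors} of $c$ are obtained by replacing the symbol of $c$ in the cell of $\Phi_r$ with an element of $\Phi_r$.

At each turn, the player picks a rule $r$ that applies and Nature picks an $r$-successor. The player loses if no rule applies. A position is \textsl{safe} if, starting from it, he can avoid losing forever.

\begin{lemma}\label{LM:Rewrite}
Deciding whether all initial positions of a rewriting game are safe is EXPTIME-hard.
\end{lemma}
\textbf{Proof:} By Chandra, Kozen \& Stockmeyer~\cite{CKS}, every language in EXPTIME is recognized by an alternating Turing machine in polynomial space. We may assume that all its computations halt, that its head stays on a binary tape of polynomial length $k$, and that each non-halting state has one or two transitions for each scanned bit.

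For $1\le i\le k$, cell $i$ is $\{(i,0),(i,1)\}$. One more cell contains control symbols of two kinds. The first kind is a pair $\langle q,i\rangle$ of a state and a head position. The second kind is an instruction $\ell=$ ``write $\beta$ at $i$, then go to $\ell'$\,''. Such an instruction has the two rules
\[
\Gamma=\{\ell,(i,1-\beta)\},\ \Phi=\{(i,\beta)\}\qquad\text{and}\qquad\Gamma=\{\ell,(i,\beta)\},\ \Phi=\{\ell'\}.
\]
There is one instruction for each transition and head position. The rules with $\Gamma=\{\langle q,i\rangle,(i,\beta)\}$ are as follows.
\begin{itemize}
\item[--] If $q$ is existential, each available transition has its own rule, whose set $\Phi$ consists of the corresponding instruction.
\item[--] If $q$ is universal, there is one rule, whose set $\Phi$ consists of the instructions of all available transitions.
\item[--] If $q$ is accepting, there is one rule, with $\Phi=\{\langle q,i\rangle\}$. If $q$ is rejecting, there is none.
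\end{itemize}
Finally, $b_*$ is the first of a chain of $k$ further instructions, which write the initial tape and lead to the initial state and head position. This game is built in polynomial time. Each initial position is safe if and only if the machine accepts. \qed

\subsection{From rewriting games to approachability}

Fix a rewriting game. Nature's actions are its symbols. We describe a mixed action $y$ by the vector $s=my\in\R^\cB$, and similarly $y'$ by $s'$. Put $\eta=1/(40|\cB|)$ and, for each position $c$,
\[
\cY_c=\big\{y\in\cY\ ;\ s_b>1-\eta/m\ \text{ for all }b\in c\big\}.
\]
This set contains the uniform distribution on $c$. Since $\sum_bs_b=m$,
\begin{equation}\label{EQ:Near}
\big|s_b-\mathbf 1\{b\in c\}\big|\le\eta\qquad\text{for all }y\in\cY_c\text{ and }b\in\cB.
\end{equation}
The sets $\cY_c$ are therefore disjoint.

Payoffs are vectors $(w,u,p,e,f)\in\R\times\R\times\R^\cB\times\R^\cB\times\R^\cR$. The table lists the player's pure actions and their payoffs against $y$. Coordinates that are not mentioned are zero. All entries are affine in $y$, so they define a finite rational game of polynomial size.

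\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l}
action & payoff\\ \hline
\textsl{object} to a cell & $e_b=s_b-1+\eta/m$ for each $b$ in that cell\\
\textsl{wait} & $w=\frac12-s_{b_*}$\\
\textsl{borrow} with rule $r$ & $u=\frac34$, \quad $f_r=\frac32-\sum_{b\in\Gamma_r}s_b$, \quad $p_b=\kappa_{r,b}(y)$ for each $b$\\
\textsl{redeem} symbol $b$ & $u=-s_b$, \quad $p_b=-1$
\end{tabular}
\end{center}
Here $\kappa_{r,b}(y)=(1+\eta-s_b)\mathbf 1\{b\notin\Phi_r\}$, which is non-negative on every $\cY_c$. The two pieces of the target are the cones
\[
\cC_1=\cP\cap\{w\le0\},\quad\cC_2=\cP\cap\{u\le0\},\quad\text{where }\cP=\{w\ge0,\ p\ge0,\ e\le0,\ f\le0\}.
\]
If payoffs are written as $(w,u,-w,-p,e,f)$, the target becomes $\cT_d$.

One can read $u$ as a debt and $p$ as a stock of coupons. By borrowing, the player bets on the symbols that neither belong to the current position nor are permitted by his rule. If Nature moves illegally, he redeems his coupons and clears the debt. If she moves legally, he cannot. The amount $3/4$ is larger than $1/2$ so that mixing two rules does not help him.

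To make this precise, set
\[
V_r(y,y')=\sum_{b\in\cB}\kappa_{r,b}(y)\,s'_b\qquad\text{and}\qquad n_r(c,c')=\big|c'\setminus(c\cup\Phi_r)\big|.
\]
Let $y\in\cY_c$ and $y'\in\cY_{c'}$. By \eqref{EQ:Near}, the product $(1+\eta-s_b)s'_b$ differs from $\mathbf 1\{b\in c'\setminus c\}$ by at most $2\eta(1+\eta)+\eta\le4\eta$. Hence
\begin{equation}\label{EQ:Value}
\big|V_r(y,y')-n_r(c,c')\big|\le\tfrac1{10}.
\end{equation}
Since $\Phi_r$ lies in one cell, $n_r(c,c')=0$ exactly when $c'$ is $c$ or an $r$-successor of $c$. Moreover, if $c'$ is a successor of $c$ for some rule, then $n_r(c,c')\le1$ for every rule $r$.

\begin{lemma}\label{LM:Gadget}
This game has the following properties.
\begin{itemize}
\item[i)] $\cO$ is the union of the sets $\cY_c$.
\item[ii)] Let $y\in\cY_c$ and let $r$ apply at $c$. There is $z\in G(y)\cap\cC_1$ such that $\cN(z)$ meets $\cY_{c'}$ only if $c'$ is $c$ or an $r$-successor of $c$.
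\item[iii)] Let $y\in\cY_c$ and $z\in G(y)\cap\cC_1$. There is a rule $r$ that applies at $c$ such that $\cY_{c'}\subset\cN(z)$ for every $r$-successor $c'$ of $c$.
\end{itemize}
\end{lemma}
\textbf{Proof:} i) If $y$ is in no $\cY_c$, then $s_b\le1-\eta/m$ throughout some cell. Objecting to this cell gives a payoff in $\cD$, so $y\notin\cO$.

Now let $y\in\cY_c$ and suppose that $z=g(x,y)\in\cC_1$. The constraints $e_b\le0$ for $b\in c$ show that $x$ never objects. The constraint $w=0$ shows that it never waits, as $s_{b_*}\ne\frac12$. By \eqref{EQ:Near}, the quantity $\frac32-\sum_{b\in\Gamma_r}s_b$ is negative if $r$ applies at $c$ and positive otherwise. So $x$ borrows only with rules that apply at $c$.

Let $\alpha_r$ and $\xi_b$ be the weights that $x$ puts on borrowing with $r$ and on redeeming $b$, and put $\alpha=\sum_r\alpha_r$. The constraint $p\ge0$ reads $\xi_b\le\sum_r\alpha_r\kappa_{r,b}(y)$. It forces $\alpha>0$, since otherwise all weights would vanish. By \eqref{EQ:Value} with $y'=y$, the debt of $z$ satisfies
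\begin{equation}\label{EQ:Debt}
u(z)=\tfrac34\alpha-\sum_b\xi_bs_b\ \ge\ \tfrac34\alpha-\sum_r\alpha_rV_r(y,y)\ \ge\ \tfrac{13}{20}\alpha>0.
\end{equation}
So $z\notin\cD$. As $\cD\subset\cC_1$, this shows that $y\in\cO$.

\medskip

ii) Let $z$ be the payoff of borrowing with $r$ against $y$. It belongs to $\cC_1$. Let $y'\in\cY_{c'}$ with $n_r(c,c')\ge1$, so that $V_r(y,y')\ge\frac9{10}$. Then $\lambda=\sum_b\kappa_{r,b}(y)$ is positive. Let $x'$ redeem each $b$ with probability $\kappa_{r,b}(y)/\lambda$. The vector $z+\lambda g(x',y')$ has
\[
w=0,\qquad u=\tfrac34-V_r(y,y')<0,\qquad p=0,\qquad e=0,\qquad f\le0.
\]
It belongs to the cone $\cD$. Dividing by $1+\lambda$ shows that $y'\notin\cN(z)$.

\medskip

iii) Write $z=g(x,y)$ and keep the notation of i). At most two rules apply at $c$, so one of them, $r_0$, has $\alpha_{r_0}\ge\alpha/2$. Let $c'$ be an $r_0$-successor of $c$ and let $y'\in\cY_{c'}$. By \eqref{EQ:Value},
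\begin{equation}\label{EQ:Mix}
\sum_r\alpha_rV_r(y,y')\le(\alpha-\alpha_{r_0})+\tfrac1{10}\alpha\le\tfrac{12}{20}\alpha.
\end{equation}
Suppose that $y'\notin\cN(z)$. Since $y'\in\cO$ and $\cD$ is a cone, there are $\lambda\ge0$ and $x'\in\Delta(\cA)$ with $z+\lambda g(x',y')\in\cD$. Let $\alpha'_r$ and $\xi'_b$ be the weights of $\lambda x'$ on borrowing and redeeming. The constraint $p\ge0$ implies
\[
\xi'_b\le\sum_r\alpha_r\kappa_{r,b}(y)+\sum_r\alpha'_r\kappa_{r,b}(y').
\]
By \eqref{EQ:Value}, \eqref{EQ:Debt} and \eqref{EQ:Mix}, the debt of $z+\lambda g(x',y')$ is then at least
\[
u(z)-\sum_r\alpha_rV_r(y,y')+\sum_r\alpha'_r\Big(\tfrac34-V_r(y',y')\Big)\ \ge\ \tfrac1{20}\alpha>0.
\]
This contradicts membership in $\cD$. \qed

\noindent\textbf{Proof of Theorem~\ref{TH:Hard}:} The problem is in EXPTIME by Proposition~\ref{PR:Algo}. By Lemma~\ref{LM:Rewrite}, hardness follows once we show that $\cC_1\cup\cC_2$ is approachable if and only if all initial positions are safe.

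Assume that they are. Let $\cS_1$ be the union of the sets $\cY_c$ over safe positions, and $\cS_2$ their union over non-initial positions. By Lemma~\ref{LM:Gadget} i), these two sets cover $\cO$. At a safe position, some applicable rule has only safe successors, so $\cS_1$ is $1$-stable by Lemma~\ref{LM:Gadget} ii).

Against $y\in\cS_2$, waiting gives a payoff $z\in\cC_2$ whose only non-zero coordinate is $w>0$. Against $y'\in\cO\setminus\cS_2$, it gives a payoff whose only non-zero coordinate is $w<0$. The segment between them contains $0\in\cD$. So $\cN(z)\subset\cS_2$, and $\cS_2$ is $2$-stable. By Theorem~\ref{TH:Two}, the union is approachable.

\medskip

Conversely, assume that the union is approachable, and take $\cS_1,\cS_2$ from Theorem~\ref{TH:Two}. Let $c$ be initial and $y\in\cY_c$. Every point of $G(y)$ has $w\le0$, so $G(y)\cap\cC_2\subset G(y)\cap\cD=\emptyset$. Hence $y\notin\cS_2$, and $y\in\cS_1$.

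Thus the set of positions $c$ such that $\cY_c$ meets $\cS_1$ contains all initial positions. By stability and Lemma~\ref{LM:Gadget} iii), each position in this set has an applicable rule whose successors all remain in the set. All these positions are therefore safe.

\medskip

For the last assertion, the time hierarchy theorem provides a language in EXPTIME that cannot be decided in time $O(2^n)$ on inputs of length $n$. Our reduction maps long inputs to games with $L\le n^k$, for some constant $k$. It suffices to take $\gamma=1/k$. \qed

\begin{remark}\label{RM:FO}\rm
For one polyhedron, Blackwell's condition is a sentence over the reals of polynomial length, with bounded degree and a bounded number of quantifier blocks. Such sentences can be decided in polynomial space, by the parallel algorithm of Renegar~\cite{Ren}. So, unless PSPACE $=$ EXPTIME, no condition of this kind that can be written down in polynomial time characterizes approachability of two polyhedra.
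\end{remark}

\section{Unions of three convex sets}\label{SE:Three}

With a third piece, Nature can make the player multiply a vector by matrices of her choice. We force him to move a stock back and forth between two registers. Velner~\cite{Vel} uses a similar alternation between two scalar counters. The undecidable problem that we encode is emptiness for probabilistic automata, in a version due to Claus that incorporates a bound of Neary.

For $v\in\R^9$, write $|v|$ for the sum of its coordinates. Let $\mathbf e_1,\dots,\mathbf e_9$ be the canonical basis, and define the linear form $h(v)=v_1-|v|/9$.

\begin{theorem}[see Rote~{\cite[Theorem 5 and Table 1]{Rot}}]\label{TH:PFA}
Given five rational column-stochastic $9\times9$ matrices $M_1,\dots,M_5$, it is undecidable whether $h(M\mathbf e_2)\le0$ for every finite product $M$ of them.
\end{theorem}
We count the identity as a product, which is harmless since $h(\mathbf e_2)<0$. In coordinates $(u,P,Q)\in\R\times\R^9\times\R^9$, consider the fixed target
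\[
\cE_*=\big\{u\le-\tfrac12,\ Q=0,\ h(P)\le0\big\}\ \cup\ \big\{-\tfrac12\le u\le\tfrac12\big\}\ \cup\ \big\{u\ge\tfrac12,\ P=0\big\}.
\]

\begin{theorem}\label{TH:Three}
It is undecidable whether $\cE_*$ is approachable in a given finite rational game. This holds with action sets of fixed size, Nature having seven actions.
\end{theorem}
\textbf{Proof:} Given the matrices, let $\cB=\{1,\dots,5,\mathrm{back},\mathrm{start}\}$. A pure action of the player specifies a vector $v_b\in\{0,3\mathbf e_1,\dots,3\mathbf e_9\}$ for each $b\in\cB$. The payoff against $b$ depends only on $v=v_b$. It is
\[
(1,-v,M_bv)\ \text{ for }b\in\{1,\dots,5\},\qquad(-1,\ v,\ \epsilon\,\mathbf e_2-v)\ \text{ otherwise},
\]
where $\epsilon=0$ for back and $\epsilon=1$ for start. By mixing, the player can give each $v_b$, separately, any mean in $\{v\ge0,\ |v|\le3\}$.

Let $\cH$ be the set of vectors $v\ge0$ such that $h(Mv)\le0$ for all products $M$. It is a closed convex cone, and $M_b\cH\subset\cH$. We claim that $\cE_*$ is approachable if and only if $\mathbf e_2\in\cH$. The result then follows from Theorem~\ref{TH:PFA}.

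\medskip

Assume that $\cE_*\cap\cK$ contains a $B$-set $\cW$. By Lemma~\ref{LM:Split} it meets $G(\mathrm{start})$, necessarily at $(-1,\mathbf e_2,0)$.

Let $z=(u,P,0)\in\cW$ with $u\le-\frac34$, and let $b\in\{1,\dots,5\}$. The set $\cW\cap\co(\{z\}\cup G(b))$ has a point with first coordinate $\frac34$. Otherwise this level would split it into two compact sets, and the one containing $z$ would miss $G(b)$, contrary to Lemma~\ref{LM:Split}. Write this point as $(1-t)z+t(1,-v,M_bv)$, where $t<1$. Its $P$-coordinate vanishes, so $tv=(1-t)P$. The point is therefore $\big(\frac34,0,(1-t)M_bP\big)$.

Apply the same argument to this new point, with the action back and the level $-\frac34$. It gives $(-\frac34,\theta M_bP,0)\in\cW$ for some $\theta>0$. By induction, for every product $M$, the set $\cW$ has a point $(u,\theta M\mathbf e_2,0)$ with $u\le-\frac34$ and $\theta>0$. This point is in $\cE_*$, so $h(M\mathbf e_2)\le0$. Thus $\mathbf e_2\in\cH$.

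\medskip

Conversely, assume that $\mathbf e_2\in\cH$. Let $\cW$ be the set of points $(u,P,Q)\in[-1,1]\times\cH\times\cH$ such that
\[
|P|+|Q|\le1,\qquad|P|\le(1-2u)^+,\qquad|Q|\le(1+2u)^+.
\]
It is a non-empty compact subset of $\cE_*$. We check that each of its points can stay in it against each pure action $b$. Let $(u_t,P_t,Q_t)$ be the convex combination that gives a small weight $t$ to the payoff. In all cases $|P_t|+|Q_t|\le1$, and the following choices of $v$ keep $P_t$ and $Q_t$ in $\cH$.
\begin{itemize}
\item[--] Let $b\in\{1,\dots,5\}$, with $u<0$ or $P=0$. Take $v=0$. Then $u_t\ge u$ and $|Q_t|\le|Q|$, so the bound on $Q_t$ holds. The bound on $P_t$ holds because $u_t<0$ or $P_t=0$.
\item[--] Let $b\in\{1,\dots,5\}$, with $u\ge0$ and $P\ne0$. Take $v=2P/|P|$. Then $0\le u_t\le u+t$. So the bound on $Q_t$ holds, and $|P_t|\le1-2u-2t\le1-2u_t$.
\item[--] Let $b$ be back or start, with $u>0$. Take $v=0$. Then $0<u_t\le u$ and $|P_t|\le|P|$, so both bounds hold.
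\item[--] Let $b$ be back or start, with $u\le0$. Take $v=\epsilon\,\mathbf e_2+2Q/|Q|$, omitting the last term if $Q=0$. Then $u-t\le u_t\le0$. So the bound on $P_t$ holds, and either $Q_t=0$ or $|Q_t|\le1+2u-2t\le1+2u_t$.
\end{itemize}
Let $q\in\R^{19}$ have nearest point $z$ in $\cW$. By Lemma~\ref{LM:Stay}, for each $b$ there is a mean $v_b$ whose payoff $z'$ satisfies $\langle z'-z,q-z\rangle\le0$. One mixed action realizes all these means, and it satisfies \eqref{EQ:B}. So $\cW$ is a $B$-set. Every $B$-set is approachable~\cite{Bla}, hence so is $\cE_*$. \qed

\begin{remark}\rm
Only the part of the target inside $\cK$ matters. After intersecting the pieces with a large cube, Theorems~\ref{TH:Hard} and~\ref{TH:Three} therefore hold for two and three compact polytopes respectively.
\end{remark}

\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{LM:Split}:} Put $H=\co(\{z\}\cup G(y))\subset\cK$. We run Blackwell's strategy with expected payoffs against the constant action $y$, starting from $z$ at a late stage. Given an integer $N\ge1$, define
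\[
z_N=z,\qquad(n+1)z_{n+1}=nz_n+g(x(z_n),y)\quad(n\ge N).
\]
Then $z_n\in\frac Nn z+\big(1-\frac Nn\big)G(y)\subset H$ and $\|z_{n+1}-z_n\|\le\rho/N$. By \eqref{EQ:B},
\begin{align*}
(n+1)^2d_\cW(z_{n+1})^2&\le\big\|n\big(z_n-\pi(z_n)\big)+g(x(z_n),y)-\pi(z_n)\big\|^2\\
&\le n^2d_\cW(z_n)^2+\rho^2.
\end{align*}
Hence $d_\cW(z_n)\le\rho/\sqrt n$. The sequence has an accumulation point, and any such point lies in $\cW\cap G(y)$. This settles the case $F'=\emptyset$.

Otherwise, let $3\delta>0$ be the distance between $F$ and $F'$. By compactness of $H$, we can choose $N$ so large that $\rho/N<\delta$ and that every point of $H$ within $\rho/\sqrt N$ of $\cW$ is within $\delta$ of $\cW\cap H=F\cup F'$. Suppose that $d_F(z_n)\le\delta$. Then $d_F(z_{n+1})<2\delta$, so $d_{F'}(z_{n+1})>\delta$, and therefore $d_F(z_{n+1})\le\delta$. Since $z_N\in F$, the whole sequence stays within $\delta$ of $F$. Its accumulation points belong to $\cW\cap G(y)\subset F\cup F'$, so they belong to $F\cap G(y)$. \qed

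\end{document}
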